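# Sharp bounds for the adaptive shifts of the global extended-rational Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global extended-rational Arnoldi method solves shifted systems $(A-\sigma I)X=B$, $\sigma\in\Sigma$, by alternating products with $A$ and shifted solves. Each new shift is placed where the residual is largest. We determine how many steps any other choice of shifts can save, in exact arithmetic and without restarts. Let the numerical range of $A$ lie in a fixed compact convex set $\Omega$, and let $\Sigma$ be a fixed finite union of segments disjoint from $\Omega$. If some $N$ shifts reach a given tolerance, then the adaptive method reaches it within $(2-1/e+o(1))N$ steps. For real symmetric positive definite problems with $\Sigma\subset(-\infty,0)$, the constant improves to $3/2$. Neither constant can be lowered uniformly in $\Omega$ and $\Sigma$. In the examples that show this, $A$ is diagonal and the faster competitor is the ordinary extended Krylov method.

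## 1 Introduction

Let $A\in\mathbb C^{n\times n}$, let $B\in\mathbb C^{n\times p}$ be nonzero, and let $\Sigma\subset\mathbb C$ be a compact set disjoint from the numerical range $\mathbb W(A)$. We consider the systems
$$(A-\sigma I)X=B,\qquad \sigma\in\Sigma. \tag{1}$$
Such families occur in model reduction, in structural dynamics, and in the evaluation of $f(A)B$ from an integral representation. Bentbib, El Ghomari and Jbilou [3] solve (1) by Galerkin projection onto the global extended-rational Krylov subspace
$$\mathcal R_m=\operatorname{span}\Big\{B,\dots,A^{m-1}B,\ (A-s_1I)^{-1}B,\dots,\prod_{i=1}^m(A-s_iI)^{-1}B\Big\}.$$
They take for $s_{m+1}$ a point of $\Sigma$ at which the current residual is largest. In their experiments with a restarted implementation, this rule needs fewer cycles than the extended Krylov method [8], in which all shifts are zero. They do not compare it with the best possible shifts.

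Adaptive rules of this kind were introduced for rational Krylov subspaces in [10, 11]. See [1] for a minimal residual version and [4, Section 6.3.2] for a survey. Convergence for prescribed shifts is studied in [2, 9]. An adaptive rule can be viewed as a weak greedy algorithm (cf. [6]), and the errors of such algorithms have been compared with Kolmogorov widths and singular values in [5, 7, 12]. These estimates regard the competitor as an arbitrary subspace. A competitor $\mathcal R_N$ has dimension $2N$, so they give no comparison before $2N$ greedy steps have been taken.

The extended-rational method has a difficulty of its own: a shift may be spent on components that later products with $A$ would have removed anyway. We show that, asymptotically, at most $(1-1/e)N$ steps are lost relative to the best $N$ shifts. In the real symmetric positive definite case with negative $\Sigma$, at most $N/2$ are lost. These statements (Theorem 3) assume that $\Sigma$ is a fixed finite union of segments and that $\mathbb W(A)$ stays in a fixed compact convex set disjoint from it. They are uniform in $n$, $p$, $A$, $B$ and the tolerance, and the first allows nonnormal matrices. Both constants are sharp (Theorem 4). To our knowledge, neither the bounds nor the existence of a loss were known.

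Section 2 collects the tools and describes the process. Section 3 bounds from below the error of any competitor that uses $N$ polynomial basis blocks and $N$ arbitrary further blocks, and deduces the step counts. Section 4 contains the examples.

## 2 The adaptive global extended-rational Arnoldi method

### 2.1 Preliminaries and notations

Blocks carry the Frobenius inner product $\langle X,Y\rangle=\operatorname{trace}(Y^*X)$, and spans have scalar coefficients. As an operator on blocks, $A$ keeps its norm and its numerical range. We write $A-z$ for $A-zI$ and set
$$u(z)=(A-z)^{-1}B,\qquad \mathcal K_k=\operatorname{span}\{B,\dots,A^{k-1}B\}.$$
Expansion at infinity gives
$$Y\perp\mathcal K_k\iff\langle u(z),Y\rangle=O(z^{-k-1}). \tag{2}$$

Multiplying $A$, $\Sigma$ and the shifts by a common positive number does not change the residuals. In Sections 2 and 3 we therefore assume
$$\|A-\sigma\|\le1,\qquad \operatorname{dist}(\sigma,\mathbb W(A))\ge1/\kappa\qquad(\sigma\in\Sigma). \tag{3}$$
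Then $\kappa\ge1$ and $\operatorname{diam}\Sigma\le2$. The resolvents of $A$ and of its compressions have norm at most $1/\operatorname{dist}(z,\mathbb W(A))$.

We use the classical maximum volume principle. Every finite family of vectors contains a basis of its span in which all members have coordinates of modulus at most one. Indeed, by Cramer's rule any basis of maximal volume has this property.

Let $\mu_1(G)\ge\mu_2(G)\ge\cdots$ denote the singular values of $G$. The first part of the next lemma is the determinant argument of greedy approximation [7, 12]. The second is the column selection of [14].

**Lemma 1.** *Let $G$ be a $d\times d$ triangular matrix with unit diagonal and entries of modulus at most $\gamma$, and let $1\le h\le d$. Then $\mu_{d-h+1}(G)\ge(d\gamma)^{-d/h}$. Some $d-h+1$ columns of $G$ form a matrix whose smallest singular value is at least $d^{-1}(d\gamma)^{-d/h}$.*

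*Proof.* The first claim follows from $1=|\det G|\le(d\gamma)^{d-h}\mu_{d-h+1}(G)^h$. Let $V$ contain the leading $d-h+1$ right singular vectors. The maximum volume principle gives a set $S$ of rows such that $V=LV_S$ and $|L_{ij}|\le1$. Hence $\|V_S^{-1}\|=\|V^*L\|\le d$. The columns of $G$ indexed by $S$ therefore have smallest singular value at least $\mu_{d-h+1}(G)/d$. ∎

The following estimate is known from Hankel norm approximation; see [13].

**Lemma 2.** *Let $Q$ be a rational function with at most $d$ poles in $|z|<y$ and with $|Q|\le M$ on $|z|=y$. Let $Q_-$ be the sum of its principal parts in $|z|<y$, and let $Q_+=Q-Q_-$. Then $|Q_-|\le2dM$ for $|z|\ge y$, and $|Q_+|\le(2d+1)M$ for $|z|\le y$.*

*Proof.* Take $y=1$ and write $Q_-(z)=\sum_{k\ge1}c_kz^{-k}$. The Hankel matrix $(c_{k+l+1})_{k,l\ge0}$ is a block of the operator of multiplication by $Q$ on the circle. It has norm at most $M$ and rank at most $d$, so its trace norm is at most $dM$. The trace norm bounds the $\ell^1$ norm of the diagonal and that of the first superdiagonal. Thus $\sum|c_k|\le2dM$. The bound on $Q_+$ follows from the maximum principle. ∎

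### 2.2 Description of the process

Let $q$ be a monic polynomial of degree $l$ without zeros in $\mathbb W(A)$, let $k\ge0$, and put
$$\mathcal V=\{\pi(A)q(A)^{-1}B:\deg\pi<k+l\}.$$
The space $\mathcal R_m$ corresponds to $k=l=m$ and $q(z)=\prod_{i\le m}(z-s_i)$. Division of $1-r(z)$ by $z-\sigma$ shows that
$$r=\pi/q,\quad\deg\pi\le k+l,\quad r(\sigma)=1\quad\Longrightarrow\quad r(A)B\in B-(A-\sigma)\mathcal V. \tag{4}$$
For $z\notin\mathbb W(A)$, the Galerkin approximation $X(z)\in\mathcal V$ is uniquely determined by $R(z):=B-(A-z)X(z)\perp\mathcal V$. It equals $u(z)$ at the zeros of $q$. The following facts are standard; compare [3, 10].

**Proposition 1.** *There is a monic polynomial $\chi$ of degree at most $k+l$, with zeros in $\mathbb W(A)$, such that*
$$R(z)=g(A)B/g(z),\qquad g=\chi/q. \tag{5}$$
*If $g(A)B\ne0$, then $\deg\chi=\dim\mathcal V=k+l$. For $\sigma\in\Sigma$ and $Y\in\mathcal V$,*
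$$\kappa^{-1}\|u(\sigma)-X(\sigma)\|\le\|R(\sigma)\|\le2\kappa\|B-(A-\sigma)Y\|\le2\kappa\|u(\sigma)-Y\|. \tag{6}$$

*Proof.* If the minimal polynomial of $B$ with respect to $A$ has degree at most $k+l$, take it as $\chi$. Otherwise $\dim\mathcal V=k+l$, and we choose $\chi$ monic of degree $k+l$ with $g(A)B\perp\mathcal V$. In this case let $\chi(\theta)=0$ and $\tilde g(z)=g(z)/(z-\theta)$. The block $Y=\tilde g(A)B\in\mathcal V$ is nonzero and $\langle(A-\theta)Y,Y\rangle=0$, so $\theta\in\mathbb W(A)$. In both cases (5) follows from (4) and uniqueness.

Let $P$ be the orthogonal projector onto $\mathcal V$, let $H=PA|_{\mathcal V}$, and let $R_Y=B-(A-\sigma)Y$. Then
$$R(\sigma)=R_Y-(A-\sigma)(H-\sigma)^{-1}PR_Y.$$
This gives the middle inequality of (6). The other two follow from (3). ∎

Let $\rho_m(z)$ be the norm of the Galerkin residual for $\mathcal R_m$, where $\mathcal R_0=\{0\}$. The *adaptive method* of [3, Section 3.1] is defined by
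$$E_m=\max_{\sigma\in\Sigma}\rho_m(\sigma),\qquad s_{m+1}\in\Sigma,\qquad\rho_m(s_{m+1})=E_m.$$
By (5), this amounts to maximizing $1/|g|$ on $\Sigma$. Ties may be broken in any way, and in particular $s_1\in\Sigma$ is arbitrary. We assume exact arithmetic, a zero initial guess and no restarts.

By (6), $E_m\le2\kappa^2E_l$ for $l\le m$. If $E_{t-1}>0$, then $s_t$ differs from the earlier shifts. Moreover, (6) gives a block $Y_t\perp\mathcal R_{t-1}$ with $\|Y_t\|\le2\kappa/E_{t-1}$ such that $F_t(z)=\langle u(z),Y_t\rangle$ satisfies
$$F_t(s_t)=1,\qquad F_t(s_i)=0\ \ (i<t),\qquad|F_t|\le2\kappa^2\text{ on }\Sigma,\qquad F_t(z)=O(z^{-t}). \tag{7}$$

**Proposition 2.** *Let $\Sigma$ be a finite union of segments of length at least $L>0$, and let $E_m>0$ for $m<T$. Then the distances between $s_1,\dots,s_T$ are at least $L'/(20T^2)$, where $L'=\min\{L,1/(\kappa T)\}$.*

*Proof.* Let $t\le T$, and let $g=\chi/q$ belong to $\mathcal R_{t-1}$. Choose a segment of length $L'$ in $\Sigma$ containing $s_t$. On this segment $|\chi/\chi(s_t)|\le(1+1/T)^{2T}\le e^2$, and $|q/\chi|$ is largest at $s_t$. Hence $|q|\le e^2|q(s_t)|$ there. Markov's inequality gives $|q^{(k)}(s_t)|\le(2T^2/L')^ke^2|q(s_t)|$. For $|z-s_t|\le L'/(20T^2)$, we obtain
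$$|q(z)-q(s_t)|\le e^2(e^{1/10}-1)|q(s_t)|<|q(s_t)|.$$
So this disc contains no earlier shift. ∎

## 3 Lower bounds for arbitrary shifts

We compare the adaptive residuals with
$$\omega_N=\inf_{\dim\mathcal U\le N}\ \max_{\sigma\in\Sigma}\ \operatorname{dist}\big(u(\sigma),\mathcal K_N+\mathcal U\big).$$
This is a lower bound for the largest error on $\Sigma$ of approximations from $\mathcal R_N$, whatever the shifts and the extraction. In this section $C$ denotes absolute constants, which may change between occurrences.

### 3.1 General matrices

The constant $1-1/e$ comes from the identity $\int_0^{(1-1/e)N}dt/(N-t)=1$. We give a shift that is redundant at time $t$ a mass of about $1/(N-t)$, and use the maximum principle to show that the total mass cannot exceed one.

**Theorem 1.** *Assume (3). Let $0<\alpha\le1/30$, $N\ge10/\alpha$ and $T=\lceil(2-1/e+\alpha)N\rceil$. Suppose that $E=\min_{m<T}E_m>0$. Let $0<\Delta\le1/\kappa$ satisfy $|s_i-s_j|\ge\Delta$ for $i<j\le T$. Then*
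$$\omega_N\ge(\Delta/T)^{C/\alpha^2}E.$$

*Proof.* Put $\beta=\alpha/10$ and fix $\varepsilon>\omega_N$. We have $\beta N\ge1$ and $T\le2N$.

*Step 1: a competitor built from the adaptive shifts.* Choose $\mathcal U$ of dimension at most $N$ such that each $u(s_t)$ is the sum of an element of $\mathcal K_N$, an element of $\mathcal U$, and an error of norm at most $\varepsilon$. Apply the maximum volume principle to the components in $\mathcal U$. This gives $S\subset\{1,\dots,T\}$ with $|S|\le N$ such that every $u(s_t)$, $t\le T$, is within $(N+1)\varepsilon$ of
$$\mathcal K_N+\operatorname{span}\{u(s_j):j\in S\}.$$
Let $\varphi$ be the function $g$ of Proposition 1 for this space, scaled so that $\min_{j\notin S}|\varphi(s_j)|=1$. Its finite poles are the simple poles $s_j$, $j\in S$. It has at most $2N$ finite zeros, all in $\mathbb W(A)$. By (5) and (6),
$$\|\varphi(A)B\|\le2\kappa(N+1)\varepsilon,\qquad\varphi(z)=O(z^N). \tag{8}$$

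*Step 2: interpolating functions.* Split $1,\dots,T$ into consecutive batches of $\lceil\beta N\rceil$ indices, the last possibly shorter. There are at most $3/\beta$ batches. For a batch of $d$ indices, apply Lemma 1 to the matrix $(F_t(s_j))_{t,j}$ with $h=\lfloor\beta d\rfloor+1$. Call the indices of the selected columns *good* and the others *bad*. In all, at most $2\beta N$ indices are bad. Write $j\succ i$ if $j$ is good and belongs to a later batch than $i$.

For each good $i$ there is a combination over its batch,
$$\ell_i(z)=\sum_tc_tF_t(z)=\langle u(z),Z_i\rangle,\qquad|c_t|\le T(2\kappa^2T)^{1/\beta},$$
with $\ell_i(s_i)=1$ and $\ell_i(s_j)=0$ for every other good $j\not\succ i$.

Set $r_1=\Delta/(10T)$ and $r_0=e^{-3/\beta}r_1$, and let $\Gamma_j$ be the circle $|z-s_j|=r_0$. Consider a rational function with at most $3T$ finite zeros and poles, all at distance at least $\Delta$ from $s_j$. Its modulus varies by a factor of at most $2$ on the disc $|z-s_j|\le r_1$. This has two consequences.

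First, with $V_j=\max_{\Gamma_j}|\varphi|$, we have $|\varphi|\ge V_j/2$ on $\Gamma_j$. For $j\in S$, apply the observation to $(z-s_j)\varphi$. Note also that $V_j\ge1$ for $j\notin S$.

Second, for $j\ge t$ and $z\in\Gamma_j$, we have $|F_t(z)|\le2\kappa\rho_{t-1}(z)\|Y_t\|\le8\kappa^2$.

We can therefore fix $K=(T/\Delta)^{C/\beta}$ such that, for all good $i$,
$$4/r_0\le K,\qquad\|Z_i\|\le K/E,\qquad|(z-s_i)\ell_i(z)|\le K\quad(z\in\Gamma_j,\ j\succ i). \tag{9}$$

*Step 3: a logarithmic potential.* Let $i'$ be the first index of the batch containing $i$, and put
$$D_i=\max\{N+1-i',\,N/3\}.$$
These numbers are nonincreasing, constant on batches, and lie in $[N/3,N]$. For $x\in[i-1,i]$ with $x\le2N/3$, we have $D_i\le(1+2\beta)N-x$. At least $(1-1/e+\alpha)N$ indices lie outside $S$, and $1-1/e+\alpha<2/3$. Hence
$$\sum_{j\notin S}\frac1{D_j}\ge\int_0^{(1-1/e+\alpha)N}\frac{dx}{(1+2\beta)N-x}\ge-\log\Big(\frac1e-\frac{4\alpha}5\Big)\ge1+2\alpha.$$

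Define $w_j=(1-\beta)/D_j$ for good $j\notin S$, $w_j=0$ for good $j\in S$, and $w_j=-3/N$ for bad $j$. Then
$$\sum_jw_j\ge(1-\beta)(1+2\alpha)-12\beta>1. \tag{10}$$
Set
$$\Phi(z)=\sum_jw_j\log|z-s_j|,\qquad\Phi_j=w_j\log r_0+\sum_{l\ne j}w_l\log|s_j-s_l|.$$
Since $|w_l|\le3/N$,
$$|\Phi(z)-\Phi_j-w_j\log(r/r_0)|\le1/N\qquad(|z-s_j|=r\le r_1). \tag{11}$$

Let $M$ be the maximum of $-\Phi_j$ over the good $j\notin S$. The function $-\Phi$ is subharmonic away from the corresponding points $s_j$. By (10) it tends to $-\infty$ at infinity. The maximum principle and (11) give
$$-\Phi_j\le M+2/N\qquad\text{for all good }j. \tag{12}$$

*Step 4: removal of the spectrum.* For good $i$, put $\psi_i(z)=(z-s_i)\varphi(z)$ and
$$\Pi_i(z)=\big\langle(\psi_i(z)-\psi_i(A))u(z),Z_i\big\rangle=\psi_i(z)\ell_i(z)-\big\langle(A-z)^{-1}\psi_i(A)B,Z_i\big\rangle.$$
The first expression is a divided difference of $\psi_i$, so $\Pi_i$ has no poles at the eigenvalues of $A$. Let $\eta=4\kappa^2(N+1)K\varepsilon/E$. From (7)–(9) we obtain:

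- (a) $|\Pi_i-\psi_i\ell_i|\le\eta$ on and inside every circle $\Gamma_j$.
- (b) $\Pi_i(z)=O(|z|^{D_i})$ at infinity.
- (c) The finite poles of $\Pi_i$ are simple. They lie among the $s_j$, $j\in S$, for which $j$ is bad or $j\succ i$.
- (d) $|\Pi_i(s_j)|\le\eta$ for every good $j\notin S$ with $j\not\succ i$.

*Step 5: the maximum principle.* For good $j$, define
$$a_j=D_j^{-1}\log_+(V_j/\eta)-\Phi_j,$$
where $\log_+=\max\{\log,0\}$. We claim that
$$a_i\le\max\Big\{M,\max_{j\succ i}a_j\Big\}+\frac{C\log K}N\qquad\text{for all good }i. \tag{13}$$

If $V_i\le4\eta/r_0$, this follows from (9) and (12). Suppose that $V_i>4\eta/r_0$. Since $\ell_i(s_i)=1$, some point of $\Gamma_i$ has $|\ell_i|\ge1$. At this point (a) gives $|\Pi_i|\ge r_0V_i/4$. Thus
$$\Theta=D_i^{-1}\log(|\Pi_i|/\eta)-\Phi$$
is at least $a_i-C(\log K)/N$ somewhere on $\Gamma_i$.

Remove from the plane the open discs bounded by $\Gamma_j$ for all good $j$ such that $j\notin S$ or $j\succ i$. The remaining closed set contains $\Gamma_i$. The function $\Theta$ is subharmonic near this set, by (c) and because $1/D_i\le3/N=-w_j$ for bad $j$. It tends to $-\infty$ at infinity by (b) and (10). Its maximum on the set is therefore attained on the boundary $\Gamma_j$ of a removed disc.

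If $j\succ i$, then $|\Pi_i|\le KV_j+\eta$ on $\Gamma_j$. Since $1/D_i\le1/D_j$, the maximum is at most $a_j+C(\log K)/N$.

Otherwise $j\notin S$ and $j\not\succ i$, so $D_iw_j\le1-\beta$. Let $b_k$ be the maximum of $|\Pi_i|$ on $|z-s_j|=r_k$, for $k=0,1$. Comparing $\Theta$ on the two circles and using (11), we get
$$b_1\le e^2(r_1/r_0)^{1-\beta}b_0.$$
Schwarz's lemma and (d) now give
$$b_0\le\eta+\frac{r_0}{r_1}(b_1+\eta)\le2\eta+e^{-1}b_0.$$
Hence $b_0\le4\eta$, and the maximum is at most $M+C/N$. This proves (13).

Backward induction over the batches yields $a_i\le M+C(\log K)/(\beta N)$ for all good $i$. Choose a good $i\notin S$ with $-\Phi_i=M$. Since $V_i\ge1$, we have $a_i\ge M+N^{-1}\log_+(1/\eta)$. Consequently $\eta\ge K^{-C/\beta}$. Inserting the definitions of $\eta$ and $K$ and letting $\varepsilon\downarrow\omega_N$ proves the theorem. ∎

### 3.2 Symmetric positive definite matrices

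When $\Sigma$ is real and lies on one side of the spectrum, a discarded shift can be exchanged for a polynomial step. This gives the smaller constant.

**Theorem 2.** *Assume (3). Let $A$ be real symmetric positive definite, let $B$ be real, and let $\Sigma\subset(-\infty,0)$. For positive integers $N,h$ and $T=N+\lceil N/2\rceil+h$,*
$$\omega_N\ge(\kappa T)^{-CT/h}\min_{m<T}E_m.$$

*Proof.* We may assume that $E=\min_{m<T}E_m>0$. We work with real blocks and write $a\lesssim b$ for $a\le(\kappa T)^Cb$. Put $k=\lceil N/2\rceil$. Let $s_j=-y$ be the leftmost of $s_{k+1},\dots,s_T$, and let
$$S=\{i\le T:s_i<s_j\}\subset\{1,\dots,k\}.$$
We shall construct blocks $W_i$, for $i\le T$ and $i\notin S$, such that:

- (i) $W_i\perp\mathcal K_k$, $W_i\perp u(s_l)$ for $l\in S$, and $\|W_i\|\lesssim1/E$.
- (ii) $G=(\langle u(s_l),W_i\rangle)_{i,l\notin S}$ is upper triangular with unit diagonal, and $|G_{il}|\lesssim1$.

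For $i\ge j$, take $W_i=Y_i$. The first two steps treat $i<j$, $i\notin S$.

*Step 1: a quotient with positive zeros and negative poles.* Let $P$, $H$, $X(z)$ and $g$ belong to $\mathcal R_{j-1}$. Use coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $\theta_l>0$. For $V\in\mathcal R_{j-1}$, put
$$\widehat V(z)=\langle X(z),V\rangle=\sum_l\frac{B_lV_l}{\theta_l-z}.$$
Take the inner product of (5) with $Y=g(A)B/\|g(A)B\|$. This shows that
$$F:=\|g(A)B\|/g=\widehat V,\qquad V=-PAY,\qquad\|V\|\le1.$$
We have $|F|=\rho_{j-1}$ on $\Sigma$. Since $F$ has $\dim\mathcal R_{j-1}$ poles, the $\theta_l$ are distinct and all $B_l$ are nonzero.

Maximize $\langle u(s_i),Z\rangle$ over the blocks $Z\in\mathcal R_{j-1}$ that are orthogonal to $\mathcal R_{i-1}$ and satisfy $\sum_l|Z_l|\le1$. Choose a maximizer that is a vertex of this polytope. There are $2i-2$ linear constraints, so $Z$ has at most $2i-1$ nonzero coordinates. By (6) and $E_{j-1}\lesssim E_{i-1}$,
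$$\|Z\|\le1,\qquad\widehat Z(s_i)\ge\frac{E_{i-1}}{2\kappa\sqrt{2T}},\qquad|\widehat Z|\lesssim E_{i-1}\text{ on }\Sigma. \tag{14}$$

The function $\widehat Z$ has at most $2i-1$ poles, is $O(z^{-i})$, and vanishes at $s_1,\dots,s_{i-1}$. It therefore has no other finite zeros. Hence
$$Q(z):=\frac{\widehat Z(z)}{F(z)}=c\,\frac{\prod(z-\theta_l)}{\prod_{l=i}^{j-1}(z-s_l)},$$
where the numerator runs over some of the $\theta_l$. On $|z|=y$, each numerator factor has its largest modulus at $z=s_j$, and each denominator factor has its smallest modulus there. Thus
$$\max_{|z|=y}|Q|=|\widehat Z(s_j)|/E_{j-1}\lesssim E_{i-1}/E_{j-1}. \tag{15}$$

*Step 2: the blocks $W_i$.* Split $Q=Q_-+Q_+$ as in Lemma 2, and set $W=Q_-(H)V$. The poles of $Q_-$ are cancelled by zeros of $F$. Comparison of residues therefore gives
$$\widehat W=FQ_-=\widehat Z-FQ_+. \tag{16}$$
Use $W_l=Q_-(\theta_l)V_l$ when $\theta_l\ge y$, and $W_l=Z_l-Q_+(\theta_l)V_l$ when $\theta_l<y$. Lemma 2 and (15) give $\|W\|\lesssim E_{i-1}/E_{j-1}$.

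The first formula in (16) shows that $\widehat W=O(z^{-j})$ and that $\widehat W(s_l)=0$ for $l\in S$. Since $H^tB=A^tB$ for $t\le j-2$, the block $W$ is orthogonal to $\mathcal K_{j-1}\supset\mathcal K_k$. It is also orthogonal to $u(s_l)=X(s_l)$ for $l\in S$.

Now let $l\notin S$, so that $|s_l|\le y$. For $l<j$, the second formula in (16) gives $\langle u(s_l),W\rangle=\widehat Z(s_l)$. For every $l\notin S$, it gives $|\widehat W(s_l)|\lesssim E_{i-1}$. Moreover,
$$|\langle u(s_l),W\rangle-\widehat W(s_l)|\le\kappa E_{j-1}\|W\|\lesssim E_{i-1}.$$
By (14), $W_i=W/\widehat Z(s_i)$ satisfies (i) and (ii).

*Step 3: exchanging shifts for polynomial steps.* If a block $W$ is orthogonal to $u(s)$ for some $s<0$, the resolvent identity gives
$$\langle u(z),(A-s)^{-1}W\rangle=\frac{\langle u(z),W\rangle}{z-s}.$$
Put $W_i'=\prod_{l\in S}\big(|s_l|(A-s_l)^{-1}\big)W_i$. Then $\|W_i'\|\le\|W_i\|$, and
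$$\langle u(z),W_i'\rangle=\langle u(z),W_i\rangle\prod_{l\in S}\frac{|s_l|}{z-s_l}.$$
By (2), $W_i'\perp\mathcal K_{k+|S|}$. The last product is at least one on $[-y,0]$. Hence $(\langle u(s_l),W_i'\rangle)_{i,l\notin S}=GD$, with $D$ diagonal and $\|D^{-1}\|\le1$.

Let $\varepsilon>\omega_N$. Replace each $u(s_l)$ by an approximation within $\varepsilon$ from a common space $\mathcal K_N+\mathcal U$ with $\dim\mathcal U\le N$. It follows that $GD$, and hence $G$, is at distance $\lesssim\varepsilon/E$ from a matrix of rank at most
$$r=N+\max\{0,N-k-|S|\}.$$
The order of $G$ is $d=T-|S|$, and
$$d-r=T-N-\max\{|S|,N-k\}\ge h.$$
Thus $\mu_{d-h+1}(G)\lesssim\varepsilon/E$. Lemma 1 bounds this singular value below by $(\kappa T)^{-CT/h}$. Let $\varepsilon\downarrow\omega_N$. ∎

### 3.3 The number of steps

**Theorem 3.** *Let $\Omega\subset\mathbb C$ be compact and convex, let $\Sigma$ be a finite union of nondegenerate closed segments disjoint from $\Omega$, and let $\alpha>0$. There is $N_0=N_0(\Omega,\Sigma,\alpha)$ with the following property.*

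*Let $\mathbb W(A)\subset\Omega$, $N\ge N_0$ and $\tau>0$. Suppose that, for some $N$ shifts outside $\Omega$, the Galerkin residuals for $\mathcal R_N$ have norm at most $\tau$ on $\Sigma$. Then the adaptive method has $E_m\le\tau$ for some*
$$m\le(2-1/e+\alpha)N.$$
*If in addition $A$ is real symmetric positive definite, $B$ is real and $\Sigma\subset(-\infty,0)$, then this holds for some $m\le(3/2+\alpha)N$.*

*Proof.* We may assume that $\alpha\le1/15$. The norm of a matrix is at most twice its numerical radius. So the scaling and the value of $\kappa$ in (3) can be chosen in terms of $\Omega$ and $\Sigma$ alone.

For each $\sigma\in\Sigma$, convexity gives a unimodular $\zeta$ such that $\operatorname{Re}\zeta(z-\sigma)\ge1/\kappa$ on $\mathbb W(A)$. Hence
$$\|I-\zeta(A-\sigma)/\kappa\|^2\le1-\kappa^{-2}.$$
Apply the $l$th power of this matrix to the given residual at $\sigma$, with $l=\lceil\alpha N/10\rceil$. By (4),
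$$\omega_{N+l}\le\kappa(1-\kappa^{-2})^{l/2}\tau.$$

Now use Theorem 1 with $N+l$ and $\alpha/2$, taking $\Delta$ from Proposition 2. In the symmetric case, use Theorem 2 with $N+l$ and $h=\lceil\alpha N/2\rceil$. In both cases,
$$\min_{m<T}E_m\le N^{c}(1-\kappa^{-2})^{l/2}\tau$$
for large $N$, where $c$ depends only on $\Omega$, $\Sigma$ and $\alpha$. For large $N$, the right-hand side is at most $\tau$, and $T$ is at most the asserted number of steps. ∎

## 4 Examples

We now show that both constants in Theorem 3 are sharp. The spectrum has $J+1$ clusters. Products with $A$ alone would resolve the first $J$ clusters in $N$ steps, while the last cluster needs almost $N$ shifts of its own. The weights in $B$ force the adaptive rule to serve the clusters in order. The resulting recursion resembles the one for the triangular example in online matching [15].

**Theorem 4.** *Let $J\ge1$ be an integer, $0<\alpha\le1$ and $L\ge1$. There are a compact interval $\Omega\subset(0,\infty)$ and a union $\Sigma$ of $J+1$ segments, disjoint from $\Omega$, with the following property. For every sufficiently large multiple $N$ of $J$, there are a diagonal matrix $A$ with spectrum in $\Omega$, a real vector $B$ and a tolerance $\tau>0$ such that:*

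1. *With all $N$ shifts equal to zero, the Galerkin residuals for $\mathcal R_N$ have norm at most $\tau$ on $\Sigma$.*
2. *Every run of the adaptive method has $E_m>L^N\tau$ for all $m\le\big(2-(1+1/J)^{-J}-\alpha\big)N$.*

*The set $\Sigma$ lies in $(-\infty,0)$ if $J=1$, and in the open upper half-plane if $J\ge2$.*

The case $J=1$ gives the constant $3/2$, and $J\to\infty$ gives $2-1/e$. Appending zero columns to $B$ gives examples for every block size.

*Proof.* In this proof $C$ denotes constants that depend only on $J$. Put $\beta=\alpha/(10J+4)$ and $b=\lceil\beta N\rceil$. Let $\Lambda>1$, to be chosen in terms of $J$ and $L$, and set
$$\eta_j=\Lambda^{-jN}\quad(1\le j\le J+1),\qquad\eta_*=\Lambda^{-(J+2)N}.$$

*Step 1: construction.* We first choose centres $c_j$, scales $\delta_j>0$ and a direction $\zeta$.

- If $J=1$, let $c_1=0$, $\delta_1=\delta=1$ and $\zeta=-1$.
- If $J\ge2$, let $c_j=j$ and $\delta_j=\delta$ for $j\le J$, and let $\zeta$ be the imaginary unit. Here $\delta\le1/8$ and $\delta^\beta\le\Lambda^{-(J+2)}$.
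- In both cases let $c_{J+1}=0$, and choose $\delta_{J+1}\le1/8$ with $\delta_{J+1}^\beta\le\Lambda^{-(J+2)}\delta^5$.

Cluster $j$ consists of $\Omega_j=c_j+\delta_j[1,2]$ and $\Sigma_j=c_j+\zeta\delta_j[1,2]$. Put $\Sigma=\bigcup_j\Sigma_j$ and $\Omega=[\delta_{J+1},J+2]$. Distances between different clusters lie in $[1/2,J+3]$. Cluster $j$ has diameter at most $4\delta_j$, and $\operatorname{dist}(\Omega_j,\Sigma_j)\ge\delta_j$.

The diagonal entries of $A$ are
$$\lambda_{j,i}=c_j+\delta_j\Big(1+\frac i{5N}\Big),$$
where $1\le i\le5N$ for $j\le J$, and $1\le i\le N$ for $j=J+1$. Call $\lambda_{j,i}$ *heavy* if $j=J+1$ or $i\le N/J$. There are $2N$ heavy eigenvalues. The entry of $B$ at $\lambda_{j,i}$ is $\eta_j$ if this eigenvalue is heavy, and $\eta_*$ otherwise.

The sets $\Omega$ and $\Sigma$ do not depend on $N$. For large $N$, (4) and (6) therefore show that the Galerkin residual at $\sigma$ has norm at most $2^N\|r(A)B\|$, for every $r$ as in (4).

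*Step 2: zero shifts.* Let
$$r(z)=z^{-N}\prod_{\lambda\text{ heavy}}(z-\lambda).$$
At every eigenvalue, $|r|\le C^N\delta^{N/J}$. On $\Sigma$ we have $|r|\ge C^{-N}\delta^{N/J}$. On $\Sigma_{J+1}$ this uses $|\sigma-\lambda|\ge|\sigma|$ for $\lambda\in\Omega_{J+1}$. The function $r/r(\sigma)$ shows that the residual norms for $N$ zero shifts are at most
$$\tau=C^N\eta_*. \tag{17}$$

*Step 3: an upper bound for the adaptive residual.* Let $m\le2N$, and let $m_j$ be the number of shifts among $s_1,\dots,s_m$ that lie in $\Sigma_j$. We claim that
$$j\ge2,\quad m_j\ge b\quad\Longrightarrow\quad\rho_m\le C^N\eta_j\text{ on }\Sigma_j. \tag{18}$$
If $\sigma\in\Sigma_j$ is not a shift, take $r(z)=\prod(\sigma-s)/(z-s)$ over $b$ of the shifts in $\Sigma_j$. Then $|r|\le1$ on $\Omega_j$. At all other eigenvalues, $|r|\le(2\delta_j)^b\le2^b\eta_*$. This proves (18).

*Step 4: lower bounds for the adaptive residual.* Let $q(z)=\prod_{i\le m}(z-s_i)$, and fix $j$. On $\Omega_l$ we have $|q|\le C^N\delta_l^{m_l}$. A monic polynomial of degree $d$ has maximum modulus at least $(\delta_j/4)^d$ on $\Sigma_j$. Hence some $\sigma\in\Sigma_j$ satisfies $|q(\sigma)|\ge C^{-N}\delta_j^{m_j}$.

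The residual at $\sigma$ is $\pi(A)q(A)^{-1}B$, where $\deg\pi\le2m$ and $\pi(\sigma)=q(\sigma)$. At an eigenvalue $\lambda\in\Omega_l$ whose entry in $B$ is $\eta$, it follows that
$$|\pi(\lambda)|\le C^N\delta_l^{m_l}E_m/\eta.$$

Interpolate $\pi$ at the first $\nu_l$ eigenvalues of each cluster $l$. We require that $\sum_l\nu_l>2m$ and that the nodes in cluster $j$ be exactly its heavy eigenvalues. For a node in cluster $l$, the product of its distances to the other nodes of that cluster is at least
$$\delta_l^{\nu_l-1}\frac{(\nu_l-1)!}{(10N)^{\nu_l-1}}\ge e^{-10N}\delta_l^{\nu_l-1}.$$
Its Lagrange polynomial at $\sigma$ is thus bounded by $C^N$ if $l=j$, and by $C^N\delta_j^{\nu_j}\delta_l^{-\nu_l}$ if $l\ne j$. Dividing the interpolation formula by $q(\sigma)$ gives
$$1\le C^NE_m\Big(\frac1{\eta_j}+\frac1{\eta_*}\sum_{l\ne j,\ \nu_l>0}\delta_j^{\nu_j-m_j}\delta_l^{m_l-\nu_l}\Big). \tag{19}$$

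Call a cluster $j\le J$ *open* after $m$ steps if
$$m_j+m/J\le N/J-4b.$$
Suppose that $j$ is open and $m_{J+1}\le b$. Put $f=\lceil(m+b+1)/J\rceil$, so that $N/J\ge m_j+f+b$. Take $\nu_j=N/J$, $\nu_{J+1}=0$, and $\nu_l=m_l+f\le5N$ for the other clusters. Then $\sum_l\nu_l\ge m-b+Jf>2m$. For $J=1$ the sum in (19) is empty. For $J\ge2$ each of its terms is at most $\delta^b\le\eta_*$. Thus
$$j\text{ open},\quad m_{J+1}\le b\quad\Longrightarrow\quad E_m\ge C^{-N}\eta_j. \tag{20}$$

For $j=J+1$, take $\nu_{J+1}=N$, $\nu_1=5N$ and no other nodes. Since $\delta_{J+1}^b\delta^{-5N}\le\eta_*$, (19) gives
$$m_{J+1}\le N-b\quad\Longrightarrow\quad E_m\ge C^{-N}\eta_{J+1}. \tag{21}$$

Fix one constant $C>1$ for (17), (18), (20) and (21), and set $\Lambda=2LC^2$. The scales $\delta_j$ are chosen after $\Lambda$, and $N$ is taken large after that.

*Step 5: counting the steps.* Suppose that cluster $j$ is open after $m$ steps. It was then open at all earlier times. We claim that, after $m+1$ steps, every cluster $l>j$ contains at most $b$ shifts. By induction this holds after $m$ steps, so (20) applies. If $l>j$ and $m_l=b$, then (18) gives
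$$\rho_m\le C^N\eta_l<C^{-N}\eta_j\le E_m\quad\text{on }\Sigma_l.$$
Hence $s_{m+1}\notin\Sigma_l$, which proves the claim.

Let $t_0=0$, and let $t_j$ be the first time at which none of the clusters $1,\dots,j$ is open. Then $t_{j-1}\le t_j\le N$. By the claim, each cluster $l>j$ contains at most $b$ shifts at time $t_j$. In particular, cluster $j$ contains at most $b+t_j-t_{j-1}$ shifts at time $t_j$. As it is not open then,
$$b+t_j-t_{j-1}+t_j/J>N/J-4b.$$
Equivalently, $(1+1/J)(N-t_j)<N-t_{j-1}+5b$. Iteration gives
$$t_J\ge\big(1-(1+1/J)^{-J}\big)N-5Jb.$$

At time $t_J$ the last cluster contains at most $b$ shifts. So (21) applies for every $m\le t_J+N-2b$, and gives
$$E_m\ge C^{-N}\eta_{J+1}=(2L)^N\tau.$$
Finally, $(5J+2)b\le\alpha N$ for large $N$. ∎

## 5 Conclusion

Under the assumptions of Theorem 3, no choice of shifts reduces the number of steps of the unrestarted adaptive method by more than the asymptotic factor $2-1/e$. For real symmetric positive definite problems with negative $\Sigma$, the factor is $3/2$. The extended Krylov method, which needs only one factorization, comes arbitrarily close to both limits on suitable diagonal problems.

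These are worst-case statements. The examples use widely separated scales and strongly graded right-hand sides, and they do not contradict the experiments in [3]. We have not treated restarts or the separate shift rule that [3] proposes for the exponential. For nonsymmetric matrices with numerical range in the open right half-plane and negative $\Sigma$, our results place the best constant between $3/2$ and $2-1/e$ but do not determine it.
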